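# Noiseless Bayesian Optimisation with Doubly Exponentially Decaying Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximisation of a Matérn Gaussian process on $[0,1]^D$ from $N$ exact evaluations. Tran-The et al. (2021) obtained simple regret $N^{-\Omega(\sqrt N)}$ for smoothness $\nu>4+D/2$, and the other guarantees we know of are at best exponential in $N$. We show that the optimal decay is doubly exponential. For every $\nu>2$, an explicit algorithm almost surely has regret at most $\exp(-e^{\kappa N})$ for all large $N$, with $\kappa>0$ explicit. We also prove an almost sure lower bound of the same form for every algorithm. Let $d$ be the dimension of the face of the cube that contains the maximiser. For fixed $\nu$ and $d\to\infty$, both bounds have $\kappa=(2+o(1))\log d/d^2$, so the leading constant is sharp. The smoothness threshold is sharp as well: for $1<\nu\le2$, no algorithm attains any $\kappa>0$.

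## 1 Introduction

Let $f$ be an unknown function on $\mathcal X=[0,1]^D$. An algorithm chooses $x_1,x_2,\dots$ adaptively and observes each $f(x_n)$ without noise. Its *simple regret* is
$$r_N=\max_{x\in\mathcal X}f(x)-\max_{n\le N}f(x_n).$$
We take the Bayesian view, in which $f$ is drawn from a Gaussian process (GP) with a Matérn kernel of smoothness $\nu$.

A smooth sample path is nearly quadratic around its maximiser, and methods that partition the domain exploit this. SOO (Munos, 2011) and IMGPO (Kawaguchi et al., 2015) have regret $e^{-\Omega(\sqrt N)}$ under such conditions. The BOO algorithm of Tran-The et al. (2021) improves this to $N^{-\Omega(\sqrt N)}$, with high probability and for large $N$, when $\nu>4+D/2$.

Faster rates are known. The lattice method of de Freitas et al. (2012) has regret $\exp(-\Omega(N/(\log N)^{D/4}))$. When the near-optimality dimension is zero, SequOOL (Bartlett et al., 2019) has regret $\exp(-\Omega(N/\log N))$, and DOO (Munos, 2011), which is told the local smoothness, has regret $e^{-\Omega(N)}$. We know of no lower bound under these priors that says where such improvements must end. *How fast can the regret decay, if any algorithm is allowed?*

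Our contributions are the following.

- **An upper bound.** For every $\nu>2$ we obtain $r_N\le\exp(-e^{\kappa N})$ for all large $N$, almost surely (Theorem 1). The maximiser may lie on the boundary, and the algorithm does not need to know $N$.
- **A lower bound for all algorithms.** Unless the maximiser is a vertex, $\kappa$ is almost surely bounded by an explicit constant (Theorem 3). This constant is zero for $1<\nu\le2$.
- **A sharp leading constant.** The two bounds agree to first order as $d\to\infty$ (Corollary 1). Thus reaching regret $r$ takes
$$(1+o(1))\,\frac{d^2}{2\log d}\,\log\log\frac1r$$
evaluations, where first $r\to0$ and then $d\to\infty$.

The upper bound turns a classical local method into a global one. The main new argument is the lower bound.

## 2 Related Works

If $f$ is an arbitrary element of a ball in the Matérn reproducing kernel Hilbert space (RKHS), the minimax simple regret is $\Theta(N^{-\nu/D})$ (Bull, 2011). Vazquez and Petit (2026) and Wang et al. (2026) give recent results in that model, which differs from ours. Under a prior, noiseless lower bounds are known for Brownian motion (Calvin, 2007).

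Our local step is Newton's method with the Hessian reused several times. The idea is due to Traub (1964) and Shamanskii (1967), and Brent (1973) optimised the efficiency of such schemes per evaluation. Doikov et al. (2023) and Doikov and Grapiglia (2023) give modern versions, the latter with finite differences and local superlinear convergence. McLeod et al. (2018) and Van Dieren et al. (2026) combine Bayesian optimisation with fast local solvers. We claim neither idea as new.

Brent, Winograd and Wolfe (1973) bounded the order of convergence of scalar root finding in the worst case. We share their use of perturbations that vanish at earlier queries. Kerger (2026) and Dorn et al. (2026) prove lower bounds nearly or exactly quadratic in the dimension for convex optimisation from exact values. The latter paper also uses the posterior of a random quadratic on affine slices, and nested perturbations at many scales. These results concern specially constructed instances. Our bound holds for typical sample paths and determines the leading coefficient of $\log\log(1/r)$.

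## 3 Preliminaries

**Gaussian process prior.** The Matérn kernel $k_\nu$ has spectral density proportional to $(\lambda^{-2}+|\xi|^2)^{-\nu-D/2}$. Let $\mathcal H$ be its RKHS on $\mathcal X$, and let $f\sim\mathrm{GP}(0,k_\nu)$. We use three standard facts.

- **(F1)** Restriction to $\mathcal X$ maps the Sobolev space $\mathsf H^{\nu+D/2}(\mathbb R^D)$ boundedly into $\mathcal H$ (Bull, 2011). In particular, $\mathcal H$ contains all polynomials.
- **(F2)** If $k\ge0$ is an integer, $0<\beta<1$ and $k+\beta<\nu$, then almost surely $f\in C^k(\mathcal X)$ with $\beta$-Hölder derivatives of order $k$ (Da Costa et al., 2023).
- **(F3)** For $\psi\in\mathcal H$, the laws of $f+\psi$ and $f$ are equivalent. Under the former, the log-likelihood ratio has law $\mathcal N(\|\psi\|_{\mathcal H}^2/2,\|\psi\|_{\mathcal H}^2)$. This is the Cameron–Martin theorem (Bogachev, 1998).

**Faces.** The free coordinates of $x\in\mathcal X$ are $J(x)=\{i:0<x_i<1\}$. The *face* of $x$ consists of the points that have the same free coordinates and agree with $x$ in all others. We write $\nabla_J$ and $\nabla_J^2$ for derivatives in the coordinates $J$.

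**Regret exponent.** We measure speed by
$$\kappa_N=\tfrac1N\log\log(e+1/r_N),$$
with $\kappa_N=\infty$ if $r_N=0$. All the earlier rates in Section 1 correspond to the limit $0$.

**Notation.** $B(z,\delta)$ is a closed Euclidean ball and $P_U$ is an orthogonal projection. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros. Positive constants $c,C$ may change from line to line.

## 4 Proposed Algorithm

### 4.1 Motivation

Suppose that $f$ is smooth and that we are at distance $\Delta$ from its maximiser, on a face of dimension $d$. A finite-difference Hessian costs about $d^2/2$ evaluations and has error $O(\Delta)$. Each Newton step with this matrix costs $d+1$ evaluations and multiplies the distance by $O(\Delta)$. So $m$ steps multiply $\log(1/\Delta)$ by about $m+1$, at a cost of about $d^2/2+md$. Taking $m\approx d/\log d$ suggests the exponent $2\log d/d^2$. The algorithm must also find the right peak and the right face, without knowing when it has done so.

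### 4.2 The Face Newton algorithm

**Global sequence.** The *level* of a dyadic point $z\in\mathcal X$ is the least $k\ge0$ with $2^kz\in\mathbb Z^D$. List these points as $z_1,z_2,\dots$ by increasing level and, within a level, by increasing $|J(z)|$. The list is dense. Replacing free coordinates of $z_j$ by $0$ or $1$ gives an earlier point of the list.

**Finite differences.** For $x\in\mathcal X$ and $0<h\le1/4$, put $h_i=h$ if $x_i\le1/2$ and $h_i=-h$ otherwise. Define
$$\hat\nabla_i=\frac{f(x+h_i\mathbf e_i)-f(x)}{h_i},\qquad 
\hat H_{ik}=\frac{f(x+h_i\mathbf e_i+h_k\mathbf e_k)-f(x+h_i\mathbf e_i)-f(x+h_k\mathbf e_k)+f(x)}{h_ih_k}.$$
All these points lie in $\mathcal X$.

The algorithm keeps an incumbent $x^+$. To *try* a point $u$ means to evaluate $f(u)$, and to set $x^+\leftarrow u$ if $f(u)>f(x^+)$ or there is no incumbent yet.

> **Algorithm 1 (Face Newton).** Input: integers $m_1,\dots,m_D\ge1$. Set $h=1/4$. In round $j=1,2,\dots$:
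>
> 1. Try $z_j$.
> 2. Let $I=J(x^+)$. If $I=\emptyset$, set $h\leftarrow h^2$ and end the round. Otherwise set $m=m_{|I|}$ and $h\leftarrow h^{m+1}$.
> 3. Compute $\hat H$ at $x^+$ in the coordinates $I$.
> 4. Repeat $m$ times: compute $\hat\nabla$ at $x^+$ in the coordinates $I$. If $\hat H$ is invertible and $u=x^+-\hat H^{-1}\hat\nabla$ lies in $\mathcal X$, try $u$. Only the coordinates in $I$ are moved.

The first gradient reuses values from Step 3. Hence a round with $|I|=d$ uses at most $1+(d+1)(m+d/2)$ evaluations.

## 5 Convergence Analysis

The theorems are proved in this section. All remaining proofs are in the Supplementary Material.

### 5.1 Assumptions

**Assumption 1.** $f\sim\mathrm{GP}(0,k_\nu)$ on $\mathcal X$, with $\nu>1$.

The regularity we need at the maximiser follows from the prior.

**Property 1.** *Almost surely, $f$ has a unique maximiser $x^*$, and:*

1. *for some $c=c(f)>0$, $f(x^*)-f(x)\ge c|x-x^*|^2$ on $\mathcal X$;*
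2. *$\partial_if(x^*)\ne0$ for every $i\notin J(x^*)$.*

Write $\Phi$ for the face of $x^*$, $J=J(x^*)$ and $d=|J|$. If $\nu>2$, part 1 implies that $\nabla_J^2f(x^*)$ is negative definite.

### 5.2 An upper bound on the simple regret

Here $\nu>2$ and $\alpha=\min\{1,\nu-2\}$. Constants in this subsection may depend on $f$.

**Lemma 1.** *Almost surely, the incumbent lies in $\Phi$ from some round onwards.*

Let $\Delta_j$ be the value of $\max\{|x^+-x^*|,h\}$ at the end of round $j$.

**Lemma 2.** *Let $0<\beta<\alpha$. Almost surely on $\{d\ge1\}$, we have $\Delta_j\to0$ and $\Delta_j\le C\Delta_{j-1}^{1+m_d\beta}$ for all large $j$.*

**Theorem 1 (Regret Bound).** *Let $\nu>2$. Almost surely, Algorithm 1 has $r_N=0$ for all large $N$ if $d=0$, and otherwise*
$$\liminf_{N\to\infty}\kappa_N\ \ge\ \frac{\log(1+m_d\alpha)}{1+(d+1)(m_d+d/2)}.$$

*Proof.* The case $d=0$ is Lemma 1. Otherwise put $w=1+m_d\beta$. By Lemma 2, the numbers $\tilde\Delta_j=C^{1/(w-1)}\Delta_j$ tend to zero and eventually satisfy $\tilde\Delta_j\le\tilde\Delta_{j-1}^{\,w}$. Hence $\Delta_j\le\exp(-cw^j)$ for large $j$. The regret after round $j$ is at most $C\Delta_j$. By Lemma 1, $N$ evaluations complete at least $N/(1+(d+1)(m_d+d/2))-O(1)$ rounds. Now let $\beta\uparrow\alpha$ along a sequence. ∎

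### 5.3 A lower bound for every algorithm

Until an algorithm queries within distance $\delta$ of $x^*$, it cannot see a perturbation supported there. The prior permits such perturbations to have height almost $\delta^\nu$. We hide a random quadratic in this way and show that almost $d^2/2$ further queries leave its effect on $x^*$ unresolved.

Counting unknown coefficients is not enough, because the coefficients that remain unknown might not move the maximiser. The next subsection rules this out.

#### 5.3.1 The local model

Fix integers $d$ and $1\le g<d/6$, and a number $\Lambda\ge1$. Put
$$L=\lfloor d/g\rfloor,\qquad p=\lceil d^2/(2g)-3d\rceil,\qquad M=gp,\qquad K=d^3/g^2.$$
These definitions give
$$M\ge d^2/2-3gd,\qquad d(d+1)/2-M\ge3gd,\qquad 2pL+2\le K.\tag{1}$$
Constants in this subsection depend only on $d,g,\Lambda$. We begin with a statement of linear algebra.

**Lemma 3.** *There is $\theta\in(0,1]$ with the following property. Let $H$ be symmetric with $\Lambda^{-1}I\preceq H\preceq\Lambda I$. Let $\mathcal A$ be a space of symmetric $d\times d$ matrices with $\dim\mathcal A\ge3gd$. For $1\le l\le L$, let $U_l,W_l\subset\mathbb R^d$ be subspaces with*
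$$\dim U_l=lg,\qquad\dim W_l\ge d-(l+1)g+1,\qquad\|P_{U_{l'}}P_{W_l}\|\le\theta\quad(l'\le l).$$
*Then there are an index $l$, a unit vector $v\in H^{-1}U_l$ and a $g$-dimensional subspace $\mathcal A'\subset\mathcal A$ such that $|P_{W_l}Av|\ge3\theta\|A\|_F$ for all $A\in\mathcal A'$.*

Let $\mathcal Q$ be the space of polynomials $q(y)=c+b\cdot y+\frac12y^\top Ay$ on $\mathbb R^d$, with $A$ symmetric and norm $|q|^2=c^2+|b|^2+\|A\|_F^2$. Let $\mathbb B=B(0,2)\subset\mathbb R^d$.

**Definition 1.** A *local model* is a family $F_q=F+\epsilon q$, with $F\in C^2(\mathbb B)$ and $0<\epsilon\le\theta/(96\Lambda^2)$, together with a symmetric matrix $\Lambda^{-1}I\preceq H\preceq\Lambda I$. For every $|q|\le2$ we require that
$$\|\nabla^2F_q+H\|\le\omega:=\theta/(16\Lambda^3)\quad\text{on }\mathbb B,$$
and that $F_q$ has a critical point $y^*(q)\in\mathbb B$. This point is unique by strong concavity.

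Fix a local model. For a subspace $S\subset\mathcal Q$, define the linear map
$$T_S(y):S\to\mathbb R^d,\qquad s\mapsto\nabla s(y).$$
If $S$ consists of the quadratics that vanish at the past queries, then $T_S(y^*)$ measures how far the unseen part of $q$ can move the maximiser.

**Definition 2.** A point $y\in\mathbb B$ is *$(S,k,\tau)$-unstable* if both of the following hold.

1. $\sigma_k(T_S(y))\ge\tau$ and $\sigma_{k+g}(T_S(y))\le\epsilon^2\tau$.
2. Let $U$ be the span of the first $k$ left singular vectors in some singular value decomposition of $T_S(y)$. There are a unit vector $v\in H^{-1}U$, called a *witness*, and a $g$-dimensional subspace $E\subset\ker T_S(y)$ such that $|P_{U^\perp}(\nabla^2s)v|\ge\theta|s|$ for all $s\in E$.

A witness is a direction in which the maximiser is still uncertain, and along which a small move destroys condition 1. The maximiser is therefore unlikely to be unstable.

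**Lemma 4.** *Let $0<\tau\le1$, and let $q$ be the sum of a fixed $q_0\in S^\perp$ and a standard Gaussian vector in $S$. Let $Y$ be either*

- *(a) the set of $(S,k,\tau)$-unstable points, for a fixed $k$; or*
- *(b) the set $\{y\in\mathbb B:\sigma_1(T_S(y))\ge\tau,\ |y-\hat y|\le\epsilon^2\tau\}$, for a fixed $\hat y$.*

*Then $\mathbb P(|q|\le1,\ y^*(q)\in Y)\le C\epsilon$.*

**Theorem 2 (Local Lower Bound).** *Let $q$ be standard Gaussian in $\mathcal Q$. Let $y_1,\dots,y_{M+1}\in\mathbb R^d$, where each $y_{n+1}$ is a Borel function of $q(y_1),\dots,q(y_n)$. In every local model,*
$$\mathbb P\Big(|q|\le1,\ \min_{n\le M+1}|y_n-y^*(q)|\le\epsilon^K\Big)\le C\epsilon.$$

*Proof.* Let $S_n=\{s\in\mathcal Q:s(y_1)=\dots=s(y_n)=0\}$. Given the past, answer $n+1$ reveals exactly the component of $q$ in $S_n\cap S_{n+1}^\perp$. By induction,
$$\text{given the first $n$ answers, $P_{S_n^\perp}q$ is known and $P_{S_n}q$ is standard Gaussian in $S_n$.}\tag{2}$$
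Write $y^*=y^*(q)$ and $T_n=T_{S_n}(y^*)$. Apply Lemma 4(b) conditionally, with $S=S_M$, $\tau=\epsilon^{2pL}$ and each $\hat y=y_n$. Since $K\ge2pL+2$, the part of the event on which $\sigma_1(T_M)\ge\epsilon^{2pL}$ has probability at most $C\epsilon$.

Now suppose that $|q|\le1$ and $\sigma_1(T_M)<\epsilon^{2pL}$. We show that $y^*$ is $(S_n,lg,\epsilon^{2i})$-unstable for some $n\le M$, $l\le L$ and $0\le i\le pL$. Lemma 4(a), (2) and a union bound over $(n,l,i)$ then finish the proof.

*Step 1: a common spectral gap.* There are $pL$ numbers $\sigma_{lg}(T_{jg})$ with $1\le j\le p$ and $1\le l\le L$. So one of the $pL+1$ disjoint intervals $(\epsilon^{2i+2},\epsilon^{2i})$, $0\le i\le pL$, contains none of them. Let $\tau=\epsilon^{2i}$ be its right endpoint, and put
$$\ell(j)=\#\{1\le l\le L:\sigma_{lg}(T_{jg})\ge\tau\}.$$
Linear polynomials show that $\sigma_d(T_0)\ge1$, so $\ell(0)=L$. By supposition, $\ell(p)=0$. Since $S_{n+g}$ has codimension at most $g$ in $S_n$, the min–max principle gives $\sigma_k(T_{n+g})\ge\sigma_{k+g}(T_n)$. Thus $\ell$ is nonincreasing and drops by at most one at each step. Consequently there are times $n_L<\dots<n_1\le M$ with
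$$\sigma_{lg}(T_{n_l})\ge\tau,\qquad\sigma_{(l+1)g}(T_{n_l})\le\epsilon^2\tau.$$

*Step 2: almost orthogonal subspaces.* Let $U_l$ be spanned by the first $lg$ left singular vectors of $T_{n_l}$, and $W_l$ by those with index from $(l+1)g$ to $d$. If $l'\le l$, then $S_{n_{l'}}\subset S_{n_l}$. Hence, for $w\in W_l$,
$$\tau|P_{U_{l'}}w|\le|T_{n_{l'}}^\top w|\le|T_{n_l}^\top w|\le\epsilon^2\tau|w|.$$
So $\|P_{U_{l'}}P_{W_l}\|\le\epsilon^2\le\theta$.

*Step 3: a witness.* For symmetric $A$, let $s_A(y)=\frac12(y-y^*)^\top A(y-y^*)$. Then $|s_A|\le3\|A\|_F$, because $|y^*|\le2$. By (1), the space $\mathcal A=\{A:s_A\in S_M\}$ has dimension at least $3gd$. Take $l,v,\mathcal A'$ from Lemma 3 and put $E=\{s_A:A\in\mathcal A'\}\subset\ker T_{n_l}$. Since $W_l\subset U_l^\perp$,
$$|P_{U_l^\perp}Av|\ge|P_{W_l}Av|\ge\theta|s_A|\qquad(A\in\mathcal A').$$
Thus $y^*$ is $(S_{n_l},lg,\tau)$-unstable. ∎

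#### 5.3.2 From the local model to the Gaussian process

Now fix a deterministic face $\Phi$, with free coordinates $J$ and dimension $d\ge1$. We treat two cases together.

- **Case (a): $\nu>1$.** Put $M=d$ and fix $a>\max\{1,\nu-1\}$. Choose $\mu>\nu$ and $0<\beta<\min\{1,\nu-1\}$ such that $c_0:=a\beta+1-\mu>0$. This is possible because $a\min\{1,\nu-1\}>\nu-1$.
- **Case (b): $\nu>2$ and $1\le g<d/6$.** Take $M,K$ from Section 5.3.1 and fix $a>1+(\nu-2)K$. Put $c_0=(a-1)/K$ and $\mu=2+c_0>\nu$. Choose $0<\beta<\min\{1,\nu-2\}$.

Let $\mathcal G_\Lambda$ be the set of functions $\phi$ that have a unique maximiser $x^*$, with $x^*\in\Phi$ and $x_i^*\in[1/\Lambda,1-1/\Lambda]$ for $i\in J$, and that satisfy the following.

- In case (a), $\nabla\phi$ is $\beta$-Hölder with constant $\Lambda$.
- In case (b), $\nabla^2\phi$ is $\beta$-Hölder with constant $\Lambda$, and $\Lambda^{-1}I\preceq-\nabla_J^2\phi(x^*)\preceq\Lambda I$.

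By (F2) and Property 1, almost every $f$ maximised in $\Phi$ belongs to $\mathcal G_\Lambda$ for some integer $\Lambda$.

An *algorithm* chooses each query as a Borel function of the earlier answers and of a random seed independent of $f$. Let $n(\delta)$ be the index of its first query in $B(x^*,\delta)$, or $\infty$ if there is none.

**Lemma 5.** *In either case, there are $C,\bar\delta>0$, independent of the algorithm, such that for all $\delta\le\bar\delta$,*
$$\mathbb P\big(f\in\mathcal G_\Lambda,\ n(\delta^a)\le n(4\delta)+M<\infty\big)\le C\delta^{c_0}.$$

#### 5.3.3 Bounding the simple regret from below

**Theorem 3 (Regret Lower Bound).** *Let $\nu>1$. For each $N$, let $r_N$ be the regret of an arbitrary algorithm with $N$ evaluations; the algorithm may depend on $N$. Almost surely on $\{d\ge1\}$,*
$$\limsup_{N\to\infty}\kappa_N\le\frac{\log\max\{1,\nu-1\}}{d+1}.\tag{3}$$
*If $\nu>2$, then moreover, for every integer $1\le g<d/6$,*
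$$\limsup_{N\to\infty}\kappa_N\le\frac{\log\big(1+(\nu-2)d^3/g^2\big)}{d^2/2-3gd}.\tag{4}$$

*Proof.* Fix $\Phi$, $\Lambda$, one of the two cases, and $a'>a$. Put $\delta_j=\exp(-N(a')^j)$. For large $N$ we have $4\delta_{j+1}\le\delta_j^a$ for all $j\ge0$.

The events of Lemma 5 at the scales $\delta_0,\dots,\delta_N$ have total probability at most $C(N+1)e^{-c_0N}$. This is summable in $N$. By the Borel–Cantelli lemma, almost surely on $\{f\in\mathcal G_\Lambda\}$ and for all large $N$,
$$n(4\delta_{j+1})\ge n(4\delta_j)+M+1\qquad(0\le j\le N).$$
For $j=\lceil N/(M+1)\rceil$ this gives $n(4\delta_j)>N$. Property 1 then yields $r_N\ge c\,\delta_j^2$, so
$$\limsup\kappa_N\le\frac{\log a'}{M+1}.$$
Take the union over faces and integers $\Lambda$, and let $a,a'$ decrease to their lower limit along a sequence. Case (a) gives (3). Case (b) and (1) give (4). ∎

Let $\overline\kappa(d,\nu)$ be the least of the bounds (3) and (4). For $\nu>2$, let
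$$\underline\kappa(d,\nu)=\max_{m\in\mathbb N}\frac{\log(1+m\min\{1,\nu-2\})}{1+(d+1)(m+d/2)}.$$

**Corollary 1.** *Let $\nu>2$, and run Algorithm 1 with each $m_d$ attaining this maximum.*

1. *For all $\eta\in(0,1)$ and $0<\kappa<\underline\kappa(D,\nu)$, there is $N_0$ such that, with probability at least $1-\eta$,*
$$r_N\le\exp(-e^{\kappa N})\qquad\text{for every }N\ge N_0.$$
2. *For fixed $\nu$ and $d\to\infty$, both $\underline\kappa(d,\nu)$ and $\overline\kappa(d,\nu)$ equal*
$$\frac{2\log d+O(\log\log d)}{d^2}.$$
3. *For all $d\ge1$ and $2<\nu\le3$, both are within absolute constant factors of $\log(1+(\nu-2)d)/d^2$.*

**Remark 1.** Part 1 has the same form as Corollary 1 of Tran-The et al. (2021). It replaces $N^{-\Omega(\sqrt N)}$ by $\exp(-e^{\kappa N})$, and $\nu>4+D/2$ by $\nu>2$. In particular, it covers the Matérn-$5/2$ kernel in every dimension. By (3), no such bound is possible for Matérn-$3/2$.

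**Remark 2.** Every face contains $x^*$ with positive probability, so Theorem 3 is never vacuous. To see this, take a face with fixed coordinates $\xi_i\in\{0,1\}$, $i\notin J$. The function $\psi(x)=-\sum_{i\in J}(x_i-\frac12)^2-\sum_{i\notin J}|x_i-\xi_i|$ is a polynomial on $\mathcal X$. Whenever $t>\sup|\nabla f|$, the function $f+t\psi$ is maximised on that face. Now apply (F3).

## 6 Conclusion

Under a Matérn prior with $\nu>2$, the optimal noiseless regret is doubly exponential. Its exponent is governed by the dimension $d$ of the optimal face and equals $(2+o(1))\log d/d^2$ for fixed $\nu$.

The results have limits. They assume exact arithmetic, give no explicit $N_0$, and do not bound the expected regret. We report no experiments and make no claim about small budgets. The exact exponent for a fixed $d$ remains open. If $\nu$ grows linearly with $d$, our two bounds on the exponent differ by a factor of at most $2+o(1)$.

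## References

- Bartlett, P., Gabillon, V., Valko, M. (2019). A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT*.
- Bogachev, V. I. (1998). *Gaussian Measures*. AMS.
- Brent, R. P. (1973). Some efficient algorithms for solving systems of nonlinear equations. *SIAM J. Numer. Anal.* 10.
- Brent, R., Winograd, S., Wolfe, P. (1973). Optimal iterative processes for root-finding. *Numer. Math.* 20.
- Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. *JMLR* 12.
- Calvin, J. M. (2007). A lower bound on complexity of optimization on the Wiener space. *Theoret. Comput. Sci.* 383.
- Da Costa, N., Pförtner, M., Da Costa, L., Hennig, P. (2023). Sample path regularity of Gaussian processes from the covariance kernel. arXiv preprint.
- de Freitas, N., Smola, A., Zoghi, M. (2012). Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*.
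- Doikov, N., Chayti, E. M., Jaggi, M. (2023). Second-order optimization with lazy Hessians. *ICML*.
- Doikov, N., Grapiglia, G. N. (2023). First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412.
- Dorn, Y., et al. (2026). Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
- Kawaguchi, K., Kaelbling, L. P., Lozano-Pérez, T. (2015). Bayesian optimization with exponential convergence. *NeurIPS*.
- Kerger, P. (2026). Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335.
- McLeod, M., Osborne, M. A., Roberts, S. J. (2018). Optimization, fast and slow. *ICML*.
- Munos, R. (2011). Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*.
- Shamanskii, V. E. (1967). A modification of Newton's method. *Ukrainian Math. J.* 19.
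- Spingarn, J. E., Rockafellar, R. T. (1979). The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* 4.
- Tran-The, H., Gupta, S., Rana, S., Venkatesh, S. (2021). Bayesian optimistic optimisation with exponentially decaying regret. *ICML*.
- Traub, J. F. (1964). *Iterative Methods for the Solution of Equations*. Prentice-Hall.
- Van Dieren, E., Vanzan, T., Nobile, F. (2026). LAGO: a local-global optimization framework combining trust region methods and Bayesian optimization. arXiv:2603.02970.
- Vazquez, E., Petit, S. (2026). Simple-regret rates and minimax optimality of fixed-prior expected improvement in Matérn and squared-exponential RKHSs. arXiv:2607.29245.
- Wang, H., Zheng, Y., Wang, S., Ng, S. H. (2026). Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925.

---

# Supplementary Material

## 1 Proof of Property 1

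We use a generic linear tilt, in the spirit of Spingarn and Rockafellar (1979). Fix $\phi\in C^1(\mathcal X)$ and put $\phi_v(x)=\phi(x)+v\cdot x$. We show that $\phi_v$ has the stated properties for Lebesgue-almost every $v$. By Fubini's theorem, some fixed $v$ then works for almost every $f$, and (F3) removes the tilt.

The function $V(v)=\max\phi_v$ is convex and Lipschitz. By Alexandrov's theorem, a finite convex function has a second-order expansion at almost every point. At such a point $v$, there is $C$ with
$$V(v+w)\le V(v)+w\cdot\nabla V(v)+C|w|^2\qquad\text{for all }w.$$
For large $w$ this follows from the Lipschitz bound. Every maximiser of $\phi_v$ is a subgradient of $V$ at $v$, so the maximiser is unique and equals $x^*=\nabla V(v)$. Insert $w=(x-x^*)/(2C)$ into $\phi_v(x)+w\cdot x\le V(v+w)$. This gives $\phi_v(x)\le V(v)-|x-x^*|^2/(4C)$, which is part 1.

For part 2, fix $i$, a value $\xi\in\{0,1\}$, and all coordinates of $v$ except $v_i$. On $\{x_i=\xi\}$, changing $v_i$ changes $\phi_v$ by a constant. So all values of $v_i$ for which $\phi_v$ has a unique maximiser, lying in $\{x_i=\xi\}$, give the same point $x^*$. At most one of them satisfies $\partial_i\phi(x^*)+v_i=0$. Fubini's theorem completes the proof. ∎

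## 2 Proof of Lemma 1

The entry $\hat H_{ik}$ is the average of $\partial_{ik}f(x+sh_i\mathbf e_i+th_k\mathbf e_k)$ over $(s,t)\in[0,1]^2$. Hence, for $0<\beta<\alpha$, (F2) gives
$$|\hat\nabla-\nabla_If(x)|\le Ch,\qquad\|\hat H-\nabla_I^2f(x)\|\le Ch^\beta.\tag{5}$$
Also $h\to0$. Since $(z_j)$ is dense, $f(x^+)$ increases to $f(x^*)$. By Property 1, the sets $\{f\ge f(x^+)\}$ shrink to $x^*$.

Choose a small box $V$, a neighbourhood of $x^*$ in $\mathcal X$, on which:

- $0<x_i<1$ for $i\in J$;
- $|x_i-x_i^*|<1/2$ and $|\partial_if|\ge c$ for $i\notin J$.

A point $x\in V\setminus\Phi$ has a free coordinate $i\notin J$. Replacing $x_i$ by $x_i^*$ strictly increases $f$, because $\partial_if$ has constant sign on $V$ and $x^*$ is a maximiser.

Consider rounds so late that $\{f\ge f(x^+)\}\subset V$. A global point $z_j\in V\setminus\Phi$ is rejected, since the replacement above gives a better point that was tried earlier. So every accepted global point lies in $\Phi$.

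Suppose $x^+\notin\Phi$ at Step 2. Then $I$ contains an index outside $J$. For late rounds, (5) gives $|\hat\nabla|\ge c/2$ and $\|\hat H\|\le C$. Any Newton trial point is therefore at distance at least $c/(2C)$ from $x^+$. This eventually exceeds the diameter of $\{f\ge f(x^+)\}$, so the trial is rejected. The incumbent thus stays fixed until a global point replaces it, which must happen because $f(x^+)<f(x^*)$.

Once $x^+\in\Phi$, we have $I=J$. Accepted Newton points lie in $V$ and agree with $x^*$ outside $J$, so they also lie in $\Phi$. ∎

## 3 Proof of Lemma 2

The preceding proof shows that $\Delta_j\to0$. On $\Phi$, Property 1 and $\nabla_Jf(x^*)=0$ give $c|x-x^*|^2\le f(x^*)-f(x)\le C|x-x^*|^2$. Therefore
$$x,u\in\Phi,\quad f(x)\ge f(u)\quad\Longrightarrow\quad|x-x^*|\le C|u-x^*|.\tag{6}$$
Take a late round $j$, and write $\Delta=\Delta_{j-1}$ and $m=m_d$. By (6), $|x^+-x^*|\le C\Delta$ throughout the round. After Step 2, $h\le\Delta^{m+1}$. By (5), $\|\hat H-\nabla_J^2f(x^*)\|\le C\Delta^\beta$, so $\hat H$ has a bounded inverse.

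Let $\bar H$ be the average of $\nabla_J^2f$ along the segment from $x^*$ to $x^+$. Then $\nabla_Jf(x^+)=\bar H(x^+-x^*)$ and $\|\hat H-\bar H\|\le C\Delta^\beta$. The trial point satisfies
$$u-x^*=\hat H^{-1}\big[(\hat H-\bar H)(x^+-x^*)+\nabla_Jf(x^+)-\hat\nabla\big],$$
and hence
$$|u-x^*|\le C\big(\Delta^\beta|x^+-x^*|+\Delta^{m+1}\big).$$
In particular $u\in\Phi$, so it is tried. By (6), the incumbent after this trial obeys the same bound with a larger $C$, whether or not $u$ is accepted. After $m$ trials, $|x^+-x^*|\le C\Delta^{1+m\beta}$. Finally, $h\le\Delta^{1+m\beta}$. ∎

## 4 Proof of Lemma 3

Suppose the claim fails for a sequence $\theta\to0$. Pass to a subsequence along which all dimensions are constant and $H,\mathcal A,U_l,W_l$ converge. Failure means that the maps $A\mapsto P_{W_l}Av$ on $\mathcal A$ have $\sigma_g<3\theta$ for all $l$ and all unit $v\in H^{-1}U_l$. By continuity of singular values, the limit satisfies:

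- (i) $W_l\perp U_{l'}$ whenever $l'\le l$;
- (ii) for every $v\in H^{-1}U_l$, the map $A\mapsto P_{W_l}Av$ on $\mathcal A$ has rank at most $g-1$.

Choose a basis $v_1,\dots,v_d$ of $\mathbb R^d$ with $v_j\in H^{-1}U_{\lceil j/g\rceil}$ for $j\le Lg$. This is possible because that space has dimension at least $j$. Put
$$V_j=\operatorname{span}(v_1,\dots,v_j),\qquad\mathcal A_j=\{A\in\mathcal A:AV_j=0\},\qquad Z_j=\mathcal A_{j-1}v_j.$$
Since $\mathcal A_0=\mathcal A$ and $\mathcal A_d=0$, we have $\dim\mathcal A=\sum_j\dim Z_j$. The matrices are symmetric, so $Z_j\perp V_{j-1}$.

If $j>Lg$, this gives $\dim Z_j\le d-Lg\le g-1$.

If $j\le Lg$, put $l=\lceil j/g\rceil$. Any $w\in W_l\cap V_{j-1}$ has $Hw\in U_1+\dots+U_l$, so $w^\top Hw=0$ by (i). Since $H$ is positive definite, $W_l\cap V_{j-1}=0$. The restriction of $P_{W_l}$ to $Z_j$ has rank at most $g-1$ by (ii), and its kernel lies in $(W_l+V_{j-1})^\perp$. Therefore
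$$\dim Z_j\le(g-1)+d-\big(d-(l+1)g+1\big)-(l-1)g=3g-2.$$
Summing gives $\dim\mathcal A\le(3g-2)d<3gd$, a contradiction. ∎

## 5 Proof of Lemma 4

**Step 1: moving along a witness closes the gap.** Let $y$ be unstable, with data $U,v,E$. We claim that
$$|v'-v|\le\theta/2,\quad|\rho|\le\theta\tau/48\quad\Longrightarrow\quad\sigma_{k+g}\big(T_S(y+\rho v')\big)\ge\theta|\rho|/8.\tag{7}$$
Let $R$ be the span of the first $k$ right singular vectors of $T_S(y)$. Then $R\perp E$. For a unit vector $s=s_1+s_2\in R\oplus E$,
$$T_S(y+\rho v')s=T_S(y)s_1+\rho(\nabla^2s)v'.$$
Here $T_S(y)s_1$ lies in $U$ and has norm at least $\tau|s_1|$. Also $\|\nabla^2s\|\le|s|$ and $|v'|\le2$.

If $|s_1|\ge\theta/16$, the right side has norm at least $\theta\tau/16-2|\rho|\ge|\rho|$. Otherwise $|s_2|\ge1/2$, and its projection on $U^\perp$ has norm at least
$$|\rho|\big(\theta|s_2|/2-2|s_1|\big)\ge\theta|\rho|/8.$$
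Since $\dim(R\oplus E)=k+g$, this proves (7).

**Step 2: one direction for each small cube.** In case (a), cover the unit sphere by a bounded number of caps of diameter at most $\theta/4$. It suffices to let $Y$ consist of the points that have a witness in one fixed cap. In both cases $Y$ is semialgebraic, hence Borel.

Tile $\mathbb R^d$ by congruent cubes of diameter $\epsilon\tau$. For each cube $\Gamma$ meeting $Y$, fix $y_0\in Y\cap\Gamma$ and choose a unit vector $u$ as follows.

- In case (a), $u=Hv_0/|Hv_0|$, where $v_0$ is a witness of $y_0$ in the cap.
- In case (b), $u$ is a first left singular vector of $T_S(y_0)$, and we put $v_0=H^{-1}u/|H^{-1}u|$.

In both cases there is $s_0\in S$ with $|s_0|\le1$ and $\nabla s_0(y_0)=\tau u$. It follows that $|\nabla s_0-\tau u|\le\epsilon\tau$ on $\Gamma$.

Suppose $|q|,|q+ts_0|\le2$ and $y=y^*(q)\in\Gamma$. Put $y'=y^*(q+ts_0)$. The gradient of $F_{q+ts_0}$ equals $t\epsilon\nabla s_0(y)$ at $y$ and vanishes at $y'$. Hence
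$$y'-y=t\epsilon\bar H^{-1}\nabla s_0(y),$$
where $\bar H$ is an average of $-\nabla^2F_{q+ts_0}$, so that $\|\bar H-H\|\le\omega$. The vector $\bar H^{-1}\nabla s_0(y)/\tau$ differs from $H^{-1}u$ by at most $2\Lambda^2\omega+2\Lambda\epsilon\le\theta/(4\Lambda)$. Therefore
$$y'-y=\rho v',\qquad\rho=t\epsilon\tau|H^{-1}u|,\qquad|v'-v_0|\le\theta/4.\tag{8}$$

**Step 3: the bad set is thin in this direction.** Put
$$\Omega_\Gamma=\{q\in q_0+S:|q|\le1,\ y^*(q)\in Y\cap\Gamma\}.$$
Suppose that $q$ and $q+ts_0$ both lie in $\Omega_\Gamma$. By (8), $|\rho|\le2|y'-y|\le2\epsilon\tau\le\theta\tau/48$.

In case (a), $v'$ is within $\theta/2$ of a witness of $y$. Since $y'$ is unstable, (7) gives $|\rho|\le8\epsilon^2\tau/\theta$. In case (b), $|y'-y|\le2\epsilon^2\tau$ gives the same bound. Thus
$$|t|\le t_0:=8\Lambda\epsilon/\theta.$$

**Step 4: summing over cubes.** By Step 3, the translates $\Omega_\Gamma+2it_0s_0$, for integers $0\le i\le1/(2t_0)$, are disjoint. By (8), they all lie in
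$$\Omega_\Gamma^+=\{q\in q_0+S:|q|\le2,\ \operatorname{dist}(y^*(q),\Gamma)\le2\Lambda\epsilon\tau\}.$$
The density of $q$ on $q_0+S$ is proportional to $e^{-|q|^2/2}$, so each translate has probability at least $e^{-2}\mathbb P(\Omega_\Gamma)$. Hence $\mathbb P(\Omega_\Gamma)\le2e^2t_0\,\mathbb P(\Omega_\Gamma^+)$. Each $q$ lies in at most $C$ of the sets $\Omega_\Gamma^+$. Summing over $\Gamma$ proves the lemma. ∎

## 6 Proof of Lemma 5

By conditioning on the seed, we may assume that the algorithm is deterministic. Throughout, $\delta$ is sufficiently small. No constant depends on $\delta$, on the algorithm or on the sample path.

**Step 1: perturbations.** Let $Z$ be a maximal $\delta$-separated subset of $\Phi$. The balls $B(z,\delta)$, $z\in Z$, cover $\Phi$. The balls $B(z,3\delta)$ have bounded overlap, and $|Z|\le C\delta^{-D}$.

Fix a smooth $\chi:\mathbb R^D\to[0,1]$ that equals $1$ on $B(0,2)$ and vanishes outside $B(0,3)$. Identify $\mathbb R^d$ with $\mathbb R^J$, and for $q\in\mathcal Q$ put
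$$\psi_{z,q}(x)=\delta^\mu\,\chi\Big(\frac{x-z}\delta\Big)\,q\Big(\frac{(x-z)_J}\delta\Big).$$
Then $\|\psi_{z,q}\|_\infty\le6|q|\delta^\mu$. A change of variables in the Fourier transform gives $\|\varphi(\cdot/\delta)\|_{\mathsf H^{\nu+D/2}}\le\delta^{-\nu}\|\varphi\|_{\mathsf H^{\nu+D/2}}$. So (F1) yields $\|\psi_{z,q}\|_{\mathcal H}\le C|q|\delta^{\mu-\nu}$.

If $\|\psi\|_{\mathcal H}\le1$, the log-likelihood ratio in (F3) exceeds $1$ with probability at most $\exp(-1/(8\|\psi\|_{\mathcal H}^2))$. Apply this to $\pm\psi_{z,q}$. For $|q|\le7$ and every Borel set $\mathcal E$ of functions, we obtain
$$\mathbb P(f+\psi_{z,q}\in\mathcal E)\le e\,\mathbb P(f\in\mathcal E)+\zeta,\qquad\mathbb P(f\in\mathcal E)\le e\,\mathbb P(f+\psi_{z,q}\in\mathcal E)+\zeta,\tag{9}$$
where $\zeta=\exp(-c\delta^{-2(\mu-\nu)})$.

**Step 2: localising the event.** Let $\mathcal E_z$ be the set of functions in $\mathcal G_\Lambda$ for which $x^*\in B(z,\delta)$ and one of the first $M+1$ queries made in $B(z,3\delta)$ lies in $B(x^*,\delta^a)$. If $x^*\in B(z,\delta)$, then
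$$B(x^*,\delta^a)\subset B(z,3\delta)\subset B(x^*,4\delta).$$
So the event of the lemma is contained in $\bigcup_z\{f\in\mathcal E_z\}$.

Let $\mathcal M_z$ be the set of functions whose maximisers all lie in $B(z,3\delta)$. Let $\psi_{z,7}$ be the perturbation given by the constant polynomial $7$. We claim that, for every fixed continuous $\phi$ and for $q$ standard Gaussian in $\mathcal Q$,
$$\mathbb P_q\big(|q|\le1,\ \phi+\psi_{z,q}\in\mathcal E_z\big)\le C\delta^{c_0}\,\mathbf 1\{\phi+\psi_{z,7}\in\mathcal M_z\}.\tag{10}$$

We may assume that $\tilde\phi=\phi+\psi_{z,\tilde q}\in\mathcal E_z$ for some fixed $|\tilde q|\le1$, since otherwise the left side is zero. Let $\tilde x$ maximise $\tilde\phi$. Outside $B(z,3\delta)$ we have $\phi\le\phi(\tilde x)+6\delta^\mu$, while $\psi_{z,7}(\tilde x)=7\delta^\mu$. So the indicator in (10) equals one.

Run the algorithm on $\phi+\psi_{z,q}$. Answers outside $B(z,3\delta)$ do not depend on $q$. If $x$ is the $n$th query inside this ball, its answer is determined by $q(y_n)$, where $y_n=(x-z)_J/\delta$. This defines an adaptive sequence $y_1,\dots,y_{M+1}$ to which (2) applies. If there are fewer such queries, pad the sequence with zeros.

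**Step 3: proof of (10) in case (a).** Condition on $q(y_1),\dots,q(y_d)$. This fixes the first $d+1$ queries in the ball; let $\hat x$ be one of them. The points $y_1,\dots,y_d$ lie in a hyperplane. Hence $S_d$ contains an affine function $s$ with $|\nabla s|=1$ and $|s|\le4$.

Consider the line of functions $\phi_t=\phi+\psi_{z,q+ts}$. Suppose that $\phi_t,\phi_{t'}\in\mathcal G_\Lambda$ have maximisers $x,x'$ in $B(z,\delta)\cap B(\hat x,\delta^a)$. Since $\nabla_J\phi_t(x)=\nabla_J\phi_{t'}(x')=0$,
$$|t-t'|\,\delta^{\mu-1}=|\nabla_J\phi_t(x')-\nabla_J\phi_t(x)|\le\Lambda(2\delta^a)^\beta.$$
So all such values of $t$ lie in an interval of length $C\delta^{c_0}$. By (2), the component of $q$ along $s/|s|$ is conditionally standard normal and independent of the other components. A union bound over $\hat x$ proves (10).

**Step 4: proof of (10) in case (b).** Put
$$F(y)=\delta^{-2}\phi(z+\delta y),\qquad\epsilon=\delta^{\mu-2}=\delta^{c_0},\qquad H=-\nabla_J^2\tilde\phi(\tilde x).$$
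For $3\delta<1/\Lambda$ we have $z+\delta\mathbb B\subset\Phi$, and on $\mathbb B$,
$$F_q(y)=\delta^{-2}(\phi+\psi_{z,q})(z+\delta y).$$
We check that this is a local model. Let $|q|\le2$. Then
$$\|\nabla^2F_q+H\|\le\Lambda(3\delta)^\beta+3\epsilon\le\omega.$$
The point $\tilde y=(\tilde x-z)/\delta$ has $|\tilde y|\le1$ and $|\nabla F_q(\tilde y)|=\epsilon|\nabla(q-\tilde q)(\tilde y)|\le9\epsilon$. On the sphere $|y-\tilde y|=1$, strong concavity gives
$$F_q(y)\le F_q(\tilde y)+9\epsilon-\frac1{4\Lambda}<F_q(\tilde y).$$
So $F_q$ has a critical point inside this sphere, as required.

If $\phi+\psi_{z,q}\in\mathcal E_z$, then its maximiser is $z+\delta y^*(q)$. Hence some $y_n$ with $n\le M+1$ is within $\delta^{a-1}=\epsilon^K$ of $y^*(q)$. Theorem 2 proves (10).

**Step 5: averaging.** Average the second inequality of (9), with $\mathcal E=\mathcal E_z$, over a standard Gaussian $q$ conditioned on $|q|\le1$. Then apply (10) and the first inequality of (9):
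$$\mathbb P(f\in\mathcal E_z)\le C\delta^{c_0}\,\mathbb P(f+\psi_{z,7}\in\mathcal M_z)+\zeta\le C\delta^{c_0}\,\mathbb P(f\in\mathcal M_z)+C\zeta.$$
Bounded overlap gives $\sum_z\mathbb P(f\in\mathcal M_z)\le C$, and $|Z|\zeta\le\delta^{c_0}$ for small $\delta$. Summing over $z$ proves the lemma. ∎

## 7 Proof of Corollary 1

**Part 1.** The function $\underline\kappa(d,\nu)$ decreases in $d$. By Theorem 1, the stated inequality holds almost surely for all $N$ beyond a finite random index. Let $N_0$ be a $(1-\eta)$-quantile of this index.

**Part 2.** Theorems 1 and 3 and Remark 2 give $\underline\kappa\le\overline\kappa$. For large $d$, take $m=g=\lceil d/\log d\rceil<d/6$. In the definition of $\underline\kappa$ and in (4), both numerators are then $\log d+O(\log\log d)$. Both denominators are $\frac{d^2}2(1+O(1/\log d))$.

**Part 3.** Taking $m=d$ gives $\underline\kappa\ge\log(1+(\nu-2)d)/(4d^2)$. For $d\ge12$, take $g=\lfloor d/12\rfloor\ge d/24$ in (4). This gives
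$$\overline\kappa\le\frac{4\log(1+576(\nu-2)d)}{d^2}\le\frac{2304\log(1+(\nu-2)d)}{d^2}.$$
For $d<12$, (3) gives $\overline\kappa\le12\log(1+(\nu-2)d)/d^2$. ∎
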